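# Gap-Free Clustering Below the Spectral Threshold: Optimality and Robustness of SDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which clusters of a Stochastic Block Model (SBM) with arbitrary cluster sizes can be recovered efficiently. Existing gap-free guarantees apply only to clusters larger than the square root of the number of unclustered vertices. We give an explicit formula for the signal strength that each cluster requires, for every list of sizes and up to polylogarithmic factors. Above this threshold, an algorithm based on semidefinite programming (SDP) recovers the cluster exactly. Below it, in the model with independently drawn labels, low-degree polynomials have negligible correlation with cluster membership. The algorithm reaches clusters polynomially smaller than the spectral threshold permits, needs no size gap, and tolerates a monotone adversary acting on all clusters. It runs in polynomial time whenever the inter-cluster edge probability is $n^{-\Omega(1)}$. In a wide range of parameters, we also list-recover a cluster at nearly the same threshold when the rest of the graph is entirely adversarial.

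## 1 Introduction

Communities in networks come in very different sizes, and one should not expect to recover all of them. The Stochastic Block Model (SBM) of Holland et al. (1983) makes it possible to ask precisely which ones can be found. A line of work beginning with Ailon et al. (2015) shows that large clusters can be recovered in the presence of small ones. Removing the large clusters may then expose further ones.

This work leaves three questions. How small can a recovered cluster be? Is repeated removal of the largest clusters the best possible strategy? Does the answer change when an adversary may perturb the small clusters as well as the large ones?

We answer all three up to polylogarithmic factors, using low-degree polynomials as the model for computational hardness.

## 2 Problem Setup and Prior Art

The set $[n]$ is partitioned into unknown clusters $V_1,\dots,V_K$ of unknown sizes $s_1\ge\dots\ge s_K$. For known $0<q<p\le1$, let $A'$ be the adjacency matrix of a random graph without loops. Pairs are joined independently, with probability $p$ inside a cluster and $q$ between clusters.

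In the *semirandom model* (Feige and Kilian, 2001), an adversary sees $A'$ and the partition. It may add any edges inside clusters and delete any edges between clusters. We observe the resulting matrix $A$. Such changes look helpful, but they can move recovery thresholds (Moitra et al., 2016).

### 2.1 Prior Results for Unbalanced SBM and for Small Clusters

Ailon et al. (2015) recover large clusters when a gap separates their sizes from the rest. The gap was removed by Mukherjee et al. (2022) with a spectral method and by Zurek and Chen (2023) with a trace-regularized SDP. The latter recovers every cluster whose size $s$ satisfies
$$(p-q)s\gtrsim\sqrt{pn\log n}.\tag{1}$$
It also withstands an adversary who is forbidden to add edges inside small clusters. Condition (1) forces $s\ge\sqrt n$.

More is known for clusters of equal size. The standard SDP works down to the spectral, or Kesten–Stigum, scale $(p-q)s\approx\sqrt{qn}$ (Chen and Xu, 2016). Chin et al. (2025) showed that this scale can be beaten in sparse graphs when $s\ll\sqrt n$.

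Carpentier et al. (2025a,b) located the low-degree threshold for such clusters at $p-q\approx q^{\log s/\log n}$. They attain it in polynomial time by counting motifs when $q=n^{-\beta}$ for a rational $\beta$, and lose a factor $n^\varepsilon$ otherwise. This is also the log-density threshold of Bhaskara et al. (2010) for detecting one dense subgraph. These recovery results below the spectral scale assume balanced clusters and no adversary.

## 3 Our Contributions

Define
$$d=\max\{qn,1\},\qquad r=\max\Big\{1,\frac{\log n}{\log(1/q)}\Big\},\qquad \Delta(s,n)=\min\Big\{\frac{\sqrt d}{s},\ s^{-1/r}\Big\}.$$
Since $s^{-1/r}=d^{\log s/\log n}/s$, the first term attains the minimum for $s\ge\sqrt n$ and the second for $s\le\sqrt n$. Our main theorem attains $\Delta$ regardless of the other cluster sizes and of the adversary.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $m\ge n\ge2$, and let $\sigma\in[n]$ satisfy one of*
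$$\text{(a)}\ \ (p-q)\sigma\ge C\sqrt{(d+p\sigma)\log m},\qquad\qquad\text{(b)}\ \ p-q\ge C(r\log m)^9\,\sigma^{-1/r}.$$
*With probability $1-O(m^{-3})$, for every semirandom modification $A$ of $A'$, Algorithm 1 outputs exactly the clusters of size at least $\sigma$. Its running time is $n^{O(1)}$ in case (a) and $n^{O(r)}$ in case (b).*

The main content is case (b). For example, let $p=n^{-0.1}$ and $q=n^{-0.5}$. Ignoring logarithms, condition (1) requires $s\ge n^{0.55}$, and the spectral threshold is $n^{0.35}$. Theorem 1 recovers every cluster of size $n^{0.2}$ or more in polynomial time.

To our knowledge, this is the first guarantee polynomially below the spectral threshold that allows either an arbitrary list of sizes or a semirandom adversary acting on all clusters.

*Remark.* The exponent $r$ is bounded when $q\le n^{-\Omega(1)}$, and it need not be rational. When $q=n^{-o(1)}$, case (b) takes quasi-polynomial time. That regime includes finding small planted cliques in $G(n,q)$. As is customary, we treat SDPs as exactly solvable in time polynomial in their size. We have not optimized the logarithmic factors.

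### 3.1 A Matching Lower Bound

No choice of the other cluster sizes lets low-degree polynomials go substantially below $\Delta$.

**Theorem 2.** *Let $n\ge2$, $1\le s\le n$ and $p\le3/4$. Draw the cluster labels $z_1,\dots,z_n$ independently from any finite distribution whose probabilities are at most $s/n$. Put $\gamma=(p-q)/\Delta(s,n)$. For every function $x=x(z_1,z_2)$ and every polynomial $f$ of degree at most $D$ in the entries of $A'$,*
$$\operatorname{Cov}(f,x)^2\le216\,\gamma D^3\,\operatorname{Var}(f)\operatorname{Var}(x).$$

For instance, $x$ may indicate that vertices 1 and 2 share a cluster from a prescribed collection. Carpentier et al. (2025a) proved a bound of this kind for uniform labels by constructing an almost orthonormal basis. Our proof instead uses the triangular inversion of Schramm and Wein (2022), together with an orthogonal expansion given the labels, as in Sohn and Wein (2025). The new step is to apply Jensen's inequality under a separate change of measure for each monomial.

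### 3.2 Recursive Clustering Is Instance-Optimal

Let $n_j=s_j+\dots+s_K$. The signal strength required by the $k$th cluster is
$$\Delta_k=\max_{j\le k}\Delta(s_j,n_j).$$

**Theorem 3.** *Fix any sizes $s_1\ge\dots\ge s_K$ and any $k$ with $s_k\ge2$. Let $\Gamma=C^*(r\log n)^9$ for a large absolute constant $C^*$.*

1. *If $p-q\ge\Gamma\Delta_k$, then repeated application of Algorithm 1 recovers $V_1,\dots,V_k$ exactly in the semirandom model, with probability $1-O(n^{-2})$. The procedure does not know the sizes, outputs only true clusters, and takes time $n^{O(r)}$.*
2. *Suppose $p-q\le\gamma\Delta_k$ and $p\le3/4$, and let $j$ attain the maximum in $\Delta_k$. Consider the instance left after removing $V_1,\dots,V_{j-1}$, with its $n_j$ labels drawn independently in the proportions $s_j:\dots:s_K$. Every degree-$D$ polynomial has squared correlation at most $216\gamma D^3$ with every function of the labels of two vertices.*

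Part 2 applies to an algorithm that is given $V_1,\dots,V_{j-1}$ for free, since edges touching those clusters say nothing about the other labels. The point at which recursive clustering stalls is therefore a low-degree barrier for all the remaining clusters.

### 3.3 Robustness to an Arbitrary Remainder

The strongest form of a gap-free guarantee assumes nothing about the graph outside the target cluster. The adversary can then plant copies of that cluster, so the output must be a list. Earlier work on this model, such as Charikar et al. (2017) and Buhai et al. (2023), operates above the spectral threshold.

**Theorem 4.** *Fix $\varepsilon>0$ and let $n$ be large. Let $S$ be a cluster of size $s$, where $1/q\le s\le\sqrt n$ and $p\ge n^{\varepsilon}\Delta(s,n)$. An adversary may add edges inside $S$, delete edges leaving $S$, and rewrite the graph on $[n]\setminus S$ arbitrarily. Given $A,p,q,s$, an algorithm running in time $n^{O(1/\varepsilon^2)}$ outputs a list that contains $S$ with probability $1-O(n^{-3})$.*

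This matches Theorem 2 up to the factor $n^\varepsilon$. We do not determine the threshold in this stronger model when $s<1/q$.

**Notation.** Let $Y^*_{ij}=1$ if $i$ and $j$ share a cluster, and $Y^*_{ij}=0$ otherwise. We write $J$ for the all-ones matrix, $\mathbf 1_S$ for an indicator vector, and $w(S)=\sum_{i\in S}w_i$. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order. The operator norm is $\|\cdot\|$.

## 4 Proof Outline of Main Theorem

Assume $q\ge1/n$, which Appendix B justifies, and put $L=\lceil\log m\rceil$. The algorithm keeps a set $U$ of unclustered vertices and an upper bound $s$ on the size of the clusters in $U$.

We never characterize an optimal SDP solution. We use feasibility programs that a true cluster satisfies and all of whose solutions are informative. Clusters near the threshold then cause no difficulty, because it does not matter whether they are found.

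**Relaxing a single cluster.** Let $\mathcal Y(T,u)$ be the set of symmetric matrices $Y$ that vanish outside $T\times T$ and whose diagonal $y$ satisfies
$$Y\succeq yy^\top,\qquad 0\le Y_{ij}\le y_i,\qquad Y\mathbf 1=uy,\qquad \mathbf 1^\top y=u .$$
It contains $\mathbf 1_Q\mathbf 1_Q^\top$ for each $u$-element set $Q\subseteq T$. By the *rows* of $Y$ we mean the vectors $Y_{i\cdot}/y_i$ with $y_i>0$. Each lies in $[0,1]^n$ and sums to $u$. A vector $w\in[0,1]^n$ is *pure* for a cluster $S$ if $w(S)\ge\frac23\|w\|_1$.

**A motif that the noise does not contain.** In case (b), set
$$\rho=\frac{1+\log n}{\log(1/q)},\qquad h=\lceil\rho-1\rceil,\qquad \ell=(h+6)L,\qquad v=\ell+h .$$
The motif $\mathsf M$ consists of a path on $\ell$ vertices and $h$ further vertices, called hubs. The $i$th path vertex is joined to the first $\lfloor i(\rho-1)\rfloor-\lfloor(i-1)(\rho-1)\rfloor$ hubs. This even spacing follows the caterpillars of Bhaskara et al. (2010) and the fasteners of Carpentier et al. (2025b).

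The motif is slightly too dense to appear among the inter-cluster edges. Every copy of it in $A$ therefore contains an intra-cluster edge, whatever the adversary does.

As in color-coding (Alon et al., 1995), give each vertex an independent uniform color from the vertex set of $\mathsf M$. A copy of $\mathsf M$ is *colorful* if each of its vertices has the matching color. Let $\mathcal M$ be the convex hull of the adjacency matrices of colorful copies in $A$. We will see that $\mathcal M$ is the image of a small flow polytope.

**From one edge to many pairs.** In case (b), put $\kappa=14v^2$. The first program asks for a distribution over copies whose edges are spread evenly over a relaxed cluster.

> **Seed:** find $Y\in\mathcal Y(U,s)$, $Z\in\mathcal M$ and a symmetric $X$ such that $sZ\le\frac{\kappa}{2s}Y+X$ and $X\preceq\operatorname{diag}(y)$.

The matrix $Y^*$ is both nonnegative and positive semidefinite. Testing the two constraints against it shows that some row of $Y$ places a $2/\kappa$ fraction of its mass in one cluster. This gives a set of at most $\kappa s$ vertices that contains a substantial piece of a cluster. On such a small set the noise is very sparse.

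**Finding a pure row.** Let $\mu=\mu_s=C_1\sqrt{psL}$, with $C_1$ from Lemma 6.

> **Core$(T,u)$:** find $Y\in\mathcal Y(T,u)$ and a symmetric $X$ such that $X_{ij}\le(A_{ij}-p)Y_{ij}$ for $i\ne j$, and $-\mu\operatorname{diag}(y)\preceq X\preceq\mu\operatorname{diag}(y)$.

The entrywise inequality lets the program discard added edges, in the spirit of the reweighting of Cheng and Ge (2018). On the sets to which we apply it, every solution has a pure row.

**From a pure row to the exact cluster.**

> **Exact$(w)$:** find the largest integer $u\in[s]$ for which Core$(U,u)$ is feasible with the extra constraints $X\mathbf 1\ge-\mu y$ and $Yw\ge\frac23\|w\|_1y$, and take any solution. If $Y=\mathbf 1_Q\mathbf 1_Q^\top$, return $Q$. In all other cases, fail.

If $w$ is pure for $S$, this returns $S$. We cannot recognize pure rows, but any returned set is itself pure. A second call therefore always produces a true cluster.

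**Algorithm 1.** Put $\kappa=1$ in case (a). Start with $U=[n]$. For $s=n,n-1,\dots,\sigma$, set $t=\lceil s/\kappa\rceil$ and do the following.

1. In case (a), the only candidate set is $U$. In case (b), solve Seed. If it is feasible, each row $w$ of its solution gives the candidate $\{j:w_j\ge1/\kappa\}$.
2. For each candidate $T$, solve Core$(T,t)$. If it is feasible, run Exact on each row of its solution.
3. If some call returned a set $Q$, record Exact$(\mathbf 1_Q)$, delete it from $U$, and return to step 1. Otherwise move to the next $s$.

Output the recorded sets of size at least $\sigma$.

## Appendix A. Additional Notation and Tools

Write $\delta=p-q$. Let $R$ be the adjacency matrix of the inter-cluster edges of $A'$, and let $W=R-\mathbb ER$. For a cluster $S$, let $B_S$ equal $A'-\mathbb EA'$ on $S\times S$ and zero elsewhere. For $i,j$ in different clusters,
$$A_{ij}-p\le W_{ij}-\delta.\tag{2}$$

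We use three standard inequalities.

* **Matrix Bernstein** (Tropp, 2012, Theorem 1.4). Let $X_k$ be independent, centered, symmetric matrices of dimension at most $m$, with $\|X_k\|\le b$ and $\|\sum\mathbb EX_k^2\|\le\nu$. Then $\|\sum X_k\|\le C_0(\sqrt{\nu L}+bL)$ with probability at least $1-m^{-10}$, for an absolute constant $C_0$.
* **Chernoff** (Mitzenmacher and Upfal, 2005, Theorems 4.4 and 4.5). A sum $\xi$ of independent Bernoulli variables satisfies $\mathbb P(\xi\ge x)\le2^{-x}$ for $x\ge6\mathbb E\xi$, and $\mathbb P(\xi\le\mathbb E\xi/2)\le e^{-\mathbb E\xi/8}$.
* **Janson** (Janson et al., 2000, Theorem 2.14). Let $\xi=\sum_a I_a$, where $I_a$ indicates that an edge set $E_a$ is present in a graph with independent edges. Let $\Lambda=\sum\mathbb E[I_aI_b]$, summed over ordered pairs with $E_a\cap E_b\neq\emptyset$, including $a=b$. Then $\mathbb P(\xi=0)\le\exp(-(\mathbb E\xi)^2/(2\Lambda))$.

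## Appendix B. Proof of Main Theorem

If $q<1/n$, replace $q$ by $1/n$. By coupling, the observed graph is a semirandom modification of the new SBM. The values $d$ and $r$ are unchanged. Either hypothesis gives $\delta\sigma\ge2$, so $\delta$ at most halves. We may thus assume $q\ge1/n$.

Each hypothesis remains true when $\sigma$ is replaced by any $s\in[\sigma,n]$. For large $C$, each implies $ps\ge L$ and $n\ge3$.

In case (b) we have $1<\rho\le2r$ and $L\le v\le10rL$. Also $s^{-1/r}\ge\max\{q,1/s\}$. Hence, with $C'$ as large as we wish,
$$\delta\ge C'v^9s^{-1/r}\ge C'v^9\max\{q,1/s\}.\tag{3}$$

### B.1 The Motif and the Good Event

**Lemma 5.** *The motif has at least $\rho\ell-2$ edges. Each nonempty set $I$ of its vertices spans $e(I)\le\rho(|I|-1)$ edges. The set $\mathcal M$ is a linear image of a polytope with $O(n^{h+2})$ variables and constraints.*

*Proof.* The number of edges is $\ell-1+\lfloor\ell(\rho-1)\rfloor\ge\rho\ell-2$.

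If $I$ contains no hub, it spans a forest. Otherwise split its path vertices, of which there are at most $|I|-1$, into maximal intervals. An interval of $j$ vertices contains $j-1$ path edges and sends at most $(\rho-1)j+1$ edges to hubs. Summing gives $e(I)\le\rho(|I|-1)$.

For each correctly colored choice of the hubs, form a directed graph with $\ell$ layers. Layer $i$ consists of the vertices with the color of the $i$th path vertex that are adjacent to the required hubs. Arcs are the edges of $A$ between consecutive layers. Join all these graphs to a common source and sink.

Colorful copies correspond to source–sink paths. The adjacency matrix of a copy is a linear function of the arc indicator of its path. The convex hull of these indicators is the polytope of unit flows. ∎

**Lemma 6.** *For an absolute constant $C_1$, the following hold with probability $1-O(m^{-3})$.*

1. *For every $s\ge\sigma$ and every cluster $S$ with $|S|\le s$, we have $\|B_S\|\le\mu_s$, $\|B_S\mathbf 1\|_\infty\le\mu_s$, and $|\sum_{j\in S}W_{ij}|\le\mu_s$ for all $i\notin S$.*
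2. *$\|W\|\le C_1\sqrt{dL}+\mu_\sigma$.*
3. *Every set $T$ spans at most $(3q|T|+15L)|T|$ edges of $R$.*

*In case (b), the following also hold.*

4. *$R$ contains no copy of $\mathsf M$.*
5. *For every cluster $S$ of size $s\ge\sigma$, there are an average $Z$ of adjacency matrices of colorful copies in $A'$, and a symmetric $X$ supported on $S\times S$, such that $\|X\|\le1$ and $sZ\le\frac{7v^2}{s}\mathbf 1_S\mathbf 1_S^\top+X$.*

We prove this in Section B.4. The event depends only on $A'$ and the coloring. We assume it from now on, so the argument holds for all adversaries simultaneously.

### B.2 Analysis of the Three Programs

Fix $s\in[\sigma,n]$, and suppose that $U$ is a union of clusters of size at most $s$.

**Lemma 7.** *There is a number $\lambda$ with $5(2\mu+\lambda)\le\delta t$ such that every $Y\in\mathcal Y(T,u)$ satisfies the following.*

1. *$\langle W,Y\rangle\le\lambda u$, provided in case (b) that $|T|\le\kappa s$.*
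2. *For each cluster $S$ with $|S|\le\min\{u,s\}$, we have $\sum_{i\notin S,\,j\in S}W_{ij}Y_{ij}\le\lambda\,y(S^c)$.*

*Proof.* In case (a), take $\lambda=\mu+\|W\|$. Then $5(2\mu+\lambda)\le20\mu+5C_1\sqrt{dL}\le\delta s=\delta t$. Part 1 holds because $Y\succeq0$ has trace $u$.

Since $Y\succeq yy^\top$, there are a unit vector $g_0$ and vectors $g_i$ with $\langle g_0,g_i\rangle=y_i$ and $\langle g_i,g_j\rangle=Y_{ij}$. Thus
$$\sum_{i\notin S,\,j\in S}W_{ij}Y_{ij}=\sum_{i\notin S}y_i\sum_{j\in S}W_{ij}-\sum_{i\notin S,\,j\in S}W_{ij}\langle g_i,g_0-g_j\rangle .$$
The first term is at most $\mu\,y(S^c)$. We have $\sum_{i\notin S}\|g_i\|^2=y(S^c)$ and $\sum_{j\in S}\|g_0-g_j\|^2=|S|-y(S)\le y(S^c)$. The second term is therefore at most $\|W\|\,y(S^c)$ in absolute value.

In case (b), take $\lambda=\mu+6q\kappa s+30L$. By (3), $p\le2\delta$, and each of $\mu$, $q\kappa s$ and $L$ is an arbitrarily small multiple of $\delta s/\kappa$. This gives the bound on $\lambda$.

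We have $W\le R$ and
$$0\le Y_{ij}\le\min\{y_i,y_j\}=\int_0^\infty\mathbb 1\{y_i>\tau,\ y_j>\tau\}\,d\tau.$$
Applying Lemma 6(3) to each level set of $y$ gives $\langle W,Y\rangle\le(6q|T|+30L)u$. For part 2, each $i\notin S$ has at most $qs+\mu$ neighbors in $S$ in the graph $R$, and $Y_{ij}\le y_i$. ∎

**Lemma 8.** *If $U$ contains a cluster of size $s$, then some candidate set contains $t$ vertices of one cluster. In case (b), all candidates have size at most $\kappa s$.*

*Proof.* Case (a) is immediate. In case (b), the size bound holds because rows sum to $s$.

Seed is feasible by Lemma 6(5). Take any solution. By Lemma 6(4), each copy of $\mathsf M$ in $A$ has an intra-cluster edge, so $\langle Y^*,Z\rangle\ge2$. Since $Y^*\ge0$ and $Y^*\succeq0$,
$$2s\le\frac{\kappa}{2s}\langle Y^*,Y\rangle+\langle Y^*,X\rangle\le\frac{\kappa}{2s}\langle Y^*,Y\rangle+s .$$
Thus $\langle Y^*,Y\rangle\ge2s^2/\kappa$. Averaging with the weights $y_i/s$, some row $w$ and some cluster $S\subseteq U$ satisfy $w(S)\ge2s/\kappa$. Entries below $1/\kappa$ contribute at most $s/\kappa$ to $w(S)$. At least $\lceil s/\kappa\rceil$ vertices of $S$ therefore lie in the candidate defined by $w$. ∎

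**Lemma 9.** *If $T\subseteq U$ contains $t$ vertices of one cluster, then Core$(T,t)$ is feasible. If $u\ge2t/3$, and $|T|\le\kappa s$ in case (b), then every solution of Core$(T,u)$ has a pure row.*

*Proof.* For a $t$-element set $Q\subseteq T\cap S$, take $Y=\mathbf 1_Q\mathbf 1_Q^\top$ and let $X$ be the restriction of $B_S$ to $Q\times Q$. This is feasible by Lemma 6(1).

Now take any solution. Both $J$ and $Y^*$ are positive semidefinite with unit diagonal, so $\langle X,J-Y^*\rangle\ge-2\mu u$. By (2) and Lemma 7,
$$\langle X,J-Y^*\rangle\le\lambda u-\delta\langle Y,J-Y^*\rangle .$$
Hence $\langle Y,J-Y^*\rangle\le tu/5\le0.3u^2$. By averaging, some row has mass at most $0.3u$ outside the cluster of its index. ∎

**Lemma 10.** *If $\|w\|_1\ge2t/3$ and $w$ is pure for a cluster $S\subseteq U$, then Exact$(w)$ returns $S$.*

*Proof.* For $u=|S|$, the pair $Y=\mathbf 1_S\mathbf 1_S^\top$, $X=B_S$ is feasible. So the selected $u$ is at least $|S|$. Take any solution and put $f=y(S^c)$. For every $i$,
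$$\sum_{j\in S}Y_{ij}\ge(Yw)_i-y_i\,w(S^c)\ge\tfrac13\|w\|_1y_i\ge\tfrac29ty_i .$$
Using the constraints on $X$, then (2) and Lemma 7(2), we obtain
$$-2\mu f\le\mathbf 1_{S^c}^\top X\mathbf 1-\mathbf 1_{S^c}^\top X\mathbf 1_{S^c}=\sum_{i\notin S,\,j\in S}X_{ij}\le\lambda f-\tfrac29\delta tf .$$
Since $2\mu+\lambda\le\delta t/5$, this forces $f=0$.

The constraint $Y\succeq yy^\top$ gives $y\le\mathbf 1$, and $y(S)=u\ge|S|$, so $y=\mathbf 1_S$. Then $Y-yy^\top$ is positive semidefinite with zero diagonal, and hence vanishes. ∎

### B.3 Correctness of the Algorithm

We show by induction that $U$ is always a union of clusters of size at most $s$.

Suppose a call in step 2 returns $Q$. Its argument has mass $t$, so the constraint on $Yw$ gives $2t/3\le|Q|\le s$. The solution found is also feasible for Core$(Q,|Q|)$, and its only row is $\mathbf 1_Q$. By Lemma 9, this row is pure for some cluster. That cluster meets $U$ and so lies in $U$. By Lemma 10, step 3 records and deletes exactly this cluster.

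If $U$ contains a cluster of size $s$, Lemmas 8–10 show that some call in step 2 succeeds. So $s$ decreases only when no such cluster remains. This proves the invariant, and shows that every cluster of size at least $\sigma$ is recorded.

The algorithm solves $n^{O(1)}$ programs. Their sizes are polynomial, except that Seed has size $n^{O(r)}$ by Lemma 5. This proves Theorem 1. ∎

### B.4 Concentration Inequalities

*Proof of Lemma 6.* Parts 1 and 2 follow from matrix Bernstein, including its scalar case, and a union bound. The variance parameters are at most $p\max\{\sigma,|S|\}$ and $d$ respectively, and $L\le\sqrt{p\sigma L}$.

For part 3, Chernoff's bound shows that a given $j$-element set fails with probability at most $2^{-15jL}\le m^{-10j}$. There are at most $n^j$ such sets.

For part 4, note that $q^\rho=1/(en)$. The expected number of copies is at most
$$n^{\ell+h}q^{\rho\ell-2}\le n^{h+2}e^{-\ell}\le m^{-4}.$$

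For part 5, fix $S$. By (3), $s\ge C'v^9$. Put $g=\lfloor s/(4v)\rfloor\ge s/(5v)$. With probability $1-O(m^{-10})$, every color appears at least $2g$ times in $S$. Condition on such a coloring and retain exactly $2g$ vertices of each color.

Let $N=\lceil C_2v^5\rceil$ for a large constant $C_2$, and let $p_0=p/N$. Couple the graph $A'$ on $S$ so that it contains $N$ independent random graphs of density $p_0$. We have $s^{-1/\rho}\le e\,s^{-1/r}$, so (3) gives $p_0\ge80v^4s^{-1/\rho}$. Therefore
$$gp_0^{\rho}\ge16v^3.$$

A *packing* is a family of $g$ vertex-disjoint colorful copies on the retained vertices. We find one in each of the $N$ graphs by the greedy argument of Ruciński (1992).

Fix $g$ retained vertices of each color, and let $\xi$ count the colorful copies on them. There are at most $g^{2v-|I|}$ ordered pairs of potential copies that agree exactly on the color set $I$. Each such pair shares $e(I)$ edges. By Lemma 5,
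$$\frac{\Lambda}{(\mathbb E\xi)^2}\le\sum_{|I|\ge2}g^{-|I|}p_0^{-e(I)}\le\frac1g\sum_{j\ge2}v^j(16v^3)^{1-j}\le\frac1{8gv}.$$
Janson's inequality gives $\mathbb P(\xi=0)\le e^{-4gv}$. There are at most $4^{gv}$ ways to fix the vertices, so with probability at least $1-e^{-2gv}$ every choice contains a copy. Greedy selection then produces a packing. Since $gv\ge s/5$, all $N$ graphs contain packings with probability $1-O(m^{-10})$.

Choose a uniformly random packing in each graph. If a graph has none, choose one uniformly in the complete graph instead. Let $P_1,\dots,P_N$ be the adjacency matrices of the chosen packings. They are independent, and their laws are invariant under permutations of the retained vertices of each color. Hence $\mathbb EP_i\le\frac1{4g}\mathbf 1_S\mathbf 1_S^\top$. Also $\|P_i\|\le v$.

Set $Z=\frac1{gN}\sum_iP_i$ and $X=s(Z-\mathbb EZ)$. The entries of $s\mathbb EZ$ are at most $s/(4g^2)\le7v^2/s$. By matrix Bernstein, with probability at least $1-m^{-10}$,
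$$\|X\|\le\frac{5v}{N}\,C_0\big(v\sqrt{NL}+2vL\big)\le1 .$$
A union bound over the clusters completes the proof. ∎

## Appendix C. Proof of the Lower Bound

We may assume $216\gamma D^3<1$, $\mathbb Ex=\mathbb Ef=0$ and $\mathbb Ex^2=1$. Below, $F$ and $H$ are sets of at most $D$ vertex pairs, viewed as graphs.

### C.1 A Triangular System

Let $\iota_e$ indicate that the endpoints of $e$ have the same label. Write $A'_e-q=\delta\iota_e+\xi_e$. Given the labels, the $\xi_e$ are independent and centered. Their variances $\nu_e$ satisfy
$$\nu_e\ge\tfrac14\max\{q,\delta\iota_e\}.\tag{4}$$
For these variables, a subscript $H$ denotes the product over $e\in H$. Put $\bar\nu_F=\mathbb E\nu_F$, and define the tilted expectation $\mathbb E_F[\,\cdot\,]=\mathbb E[\nu_F\,\cdot\,]/\bar\nu_F$. The tilt affects only the labels of vertices of $F$.

Expand $f=\sum_Hf_H\prod_{e\in H}(A'_e-q)$. Then $f=\sum_F\xi_F\,\phi_F$, where $\phi_F=\sum_{H\supseteq F}f_H\,\delta^{|H\setminus F|}\iota_{H\setminus F}$ depends only on the labels. For $F\subseteq H$, put
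$$T_{FH}=\delta^{|H\setminus F|}\,\mathbb E_F[\iota_{H\setminus F}].$$
Conditional orthogonality and Jensen's inequality give
$$\mathbb Ef^2=\sum_F\bar\nu_F\,\mathbb E_F[\phi_F^2]\ge\sum_F\bar\nu_F\Big(\sum_{H\supseteq F}T_{FH}f_H\Big)^2 .$$

Also $\mathbb E[xf]=\sum_Hc_Hf_H$, where $c_H=\delta^{|H|}\mathbb E[x\iota_H]$. Since $T_{HH}=1$, the equations $c_H=\sum_{F\subseteq H}\theta_FT_{FH}$ determine numbers $\theta_F$, with $\theta_\emptyset=0$. By Cauchy–Schwarz,
$$\mathbb E[xf]^2\le\mathbb Ef^2\cdot\sum_H\theta_H^2/\bar\nu_H .\tag{5}$$

Call $H$ *rooted* if each of its components contains vertex 1 or vertex 2. Let $u(H)$ be the number of its vertices other than 1 and 2.

**Lemma 11.** *If $H$ is not rooted, then $\theta_H=0$.*

*Proof.* Write $H=H_0\cup H_1$, where $H_0$ consists of the components that meet $\{1,2\}$. Every rooted subgraph of $H$ lies in $H_0$. Put $\omega=\delta^{|H_1|}\mathbb E\iota_{H_1}$. Independence of the labels gives $c_H=\omega c_{H_0}$, and $T_{FH}=\omega T_{FH_0}$ for $F\subseteq H_0$. By induction on $|H|$,
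$$\theta_H=\omega\Big(c_{H_0}-\sum_{F\subseteq H_0}\theta_FT_{FH_0}\Big)=0.\qquad∎$$

**Lemma 12.** *Let $F\subsetneq H$ be rooted, with $k=|H\setminus F|$ and $u=u(H)-u(F)$. Then*
$$n^u\,T_{FH}^2\,\bar\nu_F/\bar\nu_H\le(4\gamma)^k,\qquad n^{u(H)}c_H^2/\bar\nu_H\le(4\gamma)^{|H|}.$$

*Proof.* Each of the $u$ new vertices is connected through $H\setminus F$ to vertex 1, vertex 2, or a vertex of $F$. So $u\le k$, and the event $\iota_{H\setminus F}=1$ determines the new labels from the old ones. Hence $T_{FH}\le\delta^k(s/n)^u$. By (4),
$$\bar\nu_H/\bar\nu_F=\mathbb E_F[\nu_{H\setminus F}]\ge4^{-k}\max\{q^k,T_{FH}\}.$$
Put $a=s^u\delta^k$ and $b=n^uq^k$. The first quantity in the lemma is then at most $4^k\min\{a,a^2/b\}$.

For the second quantity, take $F=\emptyset$ and $\psi=\delta^k\,\mathbb E[\iota_H\mid z_1,z_2]$. Then $c_H^2\le\mathbb E\psi^2\le\delta^k(s/n)^u\,T_{\emptyset H}$, which gives the same bound.

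It remains to show that $\min\{a,a^2/b\}\le\gamma^k$.

* If $qn<1$, then $\gamma=s\delta$, so $a\le\gamma^k$.
* If $qn\ge1$ and $s\ge\sqrt n$, then $a^2/b=(s^2/n)^u(\delta^2/q)^k\le\gamma^{2k}$.
* If $qn\ge1$ and $s=n^\alpha$ with $\alpha<1/2$, then $\delta=\gamma q^\alpha$ and $a=\gamma^kb^\alpha$. For $b\le1$ we get $a\le\gamma^k$. For $b>1$ we get $a^2/b\le\gamma^{2k}$. ∎

### C.2 Proof of Theorem 2

Let $\tilde\theta_H=|\theta_H|(n^{u(H)}/\bar\nu_H)^{1/2}$. For nonempty rooted $H$, Lemmas 11 and 12 give
$$\tilde\theta_H\le(4\gamma)^{|H|/2}+\sum_{\emptyset\ne F\subsetneq H}\tilde\theta_F\,(4\gamma)^{|H\setminus F|/2}.$$
Unrolling this recursion produces at most one term for each ordered partition of $H$. If $|H|=k$, there are at most $k^k$ such partitions, so $\tilde\theta_H^2\le k^{2k}(4\gamma)^k$.

A rooted graph with $k$ edges has $u\le k$ vertices other than 1 and 2. For given $k$ and $u$, the number of these graphs is at most $\frac{n^u}{u!}\binom{3k^2}{k}\le\frac{n^u}{u!}(9k)^k$. Therefore
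$$\sum_H\theta_H^2/\bar\nu_H\le3\sum_{k=1}^D(36\gamma k^3)^k\le216\gamma D^3 .$$
Together with (5), this proves the theorem. ∎

## Appendix D. Proofs for Recursive Clustering

*Proof of Theorem 3.* When $N$ vertices remain, let $\sigma$ be the least integer in $[N]$ with $\delta\ge\Gamma\Delta(\sigma,N)$. Run Algorithm 1 on the remaining graph with $m=n$, and remove its output. Stop if no such $\sigma$ exists or the output is empty.

We check that Theorem 1 applies in each round. The value of $r$ for $N$ vertices is at most its value for $n$. So (b) holds if the second term of $\Delta(\sigma,N)$ is the minimum. Otherwise $\delta\sigma\ge\Gamma\sqrt d$, where $d=\max\{qN,1\}$. Since $p\sigma\le d+\delta\sigma$, this implies (a).

A successful round removes exactly the clusters of size at least $\sigma$. The sequence of remaining vertex sets under success is therefore deterministic. A union bound over at most $n$ such sets shows that all rounds succeed with probability $1-O(n^{-2})$.

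Each remaining set has the form $V_j\cup\dots\cup V_K$. If $j\le k$, then $\delta\ge\Gamma\Delta(s_j,n_j)$, so $\sigma\le s_j$ and the round removes $V_j$. This proves part 1. Part 2 is Theorem 2 with $(s,n)$ replaced by $(s_j,n_j)$. ∎

## Appendix E. Proof for an Arbitrary Remainder

Set $m=n$, $\alpha=\log s/\log n\le1/2$ and $\eta=n^{\varepsilon/4}$. Here $\tilde O$ hides powers of $\log n$ and constants depending on $\varepsilon$. The hypotheses of Theorem 4 give
$$p\ge\eta^4q^\alpha,\qquad p^2\ge\eta^8q,\qquad p^2s\ge\eta^8 .$$

With probability $1-O(n^{-3})$, Lemma 6(1) holds for $S$ with $\sigma=s$, and each vertex outside $S$ has at most $C_1qsL$ neighbors in $S$. The second statement follows from Bernstein's inequality and $qs\ge1$, for $C_1$ large enough. We use no other randomness.

For nonempty $B\subseteq S$ and $z\in S$, let $d_B(z)$ count the $A'$-neighbors of $z$ in $B$. The bound on $\|B_S\|$ gives
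$$\sum_{z\in S}(d_B(z)-p|B|)^2\le4\mu^2|B|.\tag{6}$$
In particular,
$$\#\{z\in S:\ d_B(z)<p|B|/2\}=\tilde O\big(s/(p|B|)\big).\tag{7}$$

### E.1 Shrinking the Vertex Set

The next lemma uses the two neighborhood operations of Bhaskara et al. (2010). We use them to find a smaller vertex set that retains a constant fraction of $S$.

**Lemma 13.** *Fix $c>0$. Given a set $U$ with $N=|U|>\eta s/p$ and $|U\cap S|\ge cs$, one can list subsets of $U$ in time $n^{O(1/\varepsilon)}$ such that one of them has size at most $N/\sqrt\eta$ and contains at least $cs/8$ vertices of $S$.*

*Proof.* Let $S_0$ consist of the vertices of $U\cap S$ with at most $2C_1qNL/c$ neighbors in $U\setminus S$. By Markov's inequality, $|S_0|\ge cs/2$.

Put $\bar d=s+2C_1qNL/c$. Let $G$ be the subgraph of $A$ induced by the vertices of $U$ with at most $\bar d$ neighbors in $U$. It contains $S_0$. Write $\mathcal N(\cdot)$ for neighborhoods in $G$.

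Delete from $S_0$ the vertices with $d_{S_0}(z)<p|S_0|/2$. By (7), there are $\tilde O(1/p)=o(ps)$ of them. The remaining set $S'$ has $|S'|\ge cs/4$, and $d_{S'}(z)\ge cps/5$ for all $z\in S'$.

Let $\mathcal F$ be the family of nonempty sets obtained from a single vertex of $G$ by at most $\lceil4/\varepsilon\rceil$ operations of the form $P\mapsto\mathcal N(P)$ or $P\mapsto P\cap\mathcal N(z)$. We list the sets
$$U_{P,\tau}=\{z\in G:|\mathcal N(z)\cap P|\ge\tau\},\qquad P\in\mathcal F,\ \tau>0.$$
Only $\lceil\tau\rceil$ matters, so the list has size $n^{O(1/\varepsilon)}$. Counting edges gives $|U_{P,\tau}|\le\bar d|P|/\tau$.

*Case $N\le s/q$.* Here $\bar d=\tilde O(s)$. Take $P=\mathcal N(z)$ for any $z\in S'$. Put $a=|P\cap S|\ge cps/5$ and $\tau=pa/2$. By (7), $U_{P,\tau}$ misses only $o(s)$ vertices of $S'$. Since $|P|\le a+\tilde O(qN)$,
$$|U_{P,\tau}|=\tilde O(s/p+Nq/p^2)=\tilde O(N/\eta).$$

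*Case $N>s/q$.* Here $\bar d=\tilde O(qN)$. With $\tau=\eta q|P|$, each $U_{P,\tau}$ has size $\tilde O(N/\eta)$. Suppose that none of these sets contains half of $S'$.

Consider the potential $\Phi(P)=|P\cap S'|/|P|^\alpha$, which equals 1 on a single vertex of $S'$. We show that one operation can always multiply it by at least $\eta$. Put $B=P\cap S'$ and $a=|B|$.

* Suppose $a\ge\eta/p$. By (7), some $z\in S'\setminus U_{P,\tau}$ has $d_B(z)\ge pa/2$. Passing to $P\cap\mathcal N(z)$ multiplies $\Phi$ by at least $p/(2(\eta q)^\alpha)\ge\eta$.
* Suppose $a<\eta/p$. We have $\sum_{z\in S'}d_B(z)\ge acps/5$, and (6) gives $\sum_{z\in S}d_B(z)^2=\tilde O(\eta aps)$. By Cauchy–Schwarz, $|\mathcal N(P)\cap S'|\ge aps/\tilde O(\eta)$. Also $|\mathcal N(P)|\le\bar d|P|$ and $\bar d^{\,\alpha}=\tilde O(sq^\alpha)$. Passing to $\mathcal N(P)$ therefore multiplies $\Phi$ by at least $\eta^3/\tilde O(1)\ge\eta$.

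After $\lceil4/\varepsilon\rceil$ operations we have $\Phi\ge n$. This is impossible, since $\Phi\le s$. ∎

### E.2 Proof of Theorem 4

Start from $[n]$ and apply the construction of Lemma 13 recursively to every listed set, to depth $\lceil8/\varepsilon\rceil$, dividing $c$ by 8 at each level. This produces $n^{O(1/\varepsilon^2)}$ sets. With $c=8^{-\lceil8/\varepsilon\rceil}$ and $t=\lceil cs\rceil$, one of them, $T$, satisfies $|T|\le\eta s/p$ and $|T\cap S|\ge t$.

For each set in the list, find a solution of Core$(\cdot,t)$ that minimizes $\|y\|_2^2$, if one exists. This selection rule comes from list-decodable estimation (Karmalkar et al., 2019). Run Exact with $U=[n]$ on every row, and output all returned sets.

Consider the set $T$. As in Lemma 9, some $t$-element set $Q\subseteq T\cap S$ gives a feasible solution. First-order optimality of $y$ then yields
$$y(S)\ge\langle y,\mathbf 1_Q\rangle\ge\|y\|_2^2\ge t^2/|T|\ge c^2ps/\eta .$$
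The constraints on $X$ and the bound on degrees into $S$ give
$$-\mu\sqrt{t\,y(S)}\le\mathbf 1_S^\top X\mathbf 1_{S^c}\le C_1qsL\,t-p\,\mathbf 1_S^\top Y\mathbf 1_{S^c}.$$
Consequently,
$$\frac{\mathbf 1_S^\top Y\mathbf 1_{S^c}}{t\,y(S)}=\tilde O\Big(\sqrt{\frac{\eta}{p^2s}}+\frac{\eta q}{p^2}\Big)=o(1).$$
Some row of $Y$ is therefore pure for $S$.

The proof of Lemma 10 involves only edges inside $S$ and edges leaving $S$. Its use of Lemma 7(2) remains valid with $\lambda=qs+\mu$, and $5(2\mu+\lambda)\le\delta t$ for large $n$. Hence Exact returns $S$ on this row. ∎
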